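# A Short Proof of the Optimality Gap for Resource-Constrained LLM Inference with a Non-Evicting Similarity Cache

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server can save resources by answering a request to a large language model (LLM) with the cached response to a similar request. Wang, Perazzone, Liu, and Chan control this choice with a virtual queue, and they bound the optimality gap by combining a Lyapunov drift analysis, a convergence rate for stochastic gradient descent, and a random covering estimate. We give a short proof of their bound that needs none of these tools. As in their theorem, costs are bounded, the cache keeps the first $K$ queried items, and the inputs are i.i.d., with embeddings in a $d$-dimensional cube that are independent of the input lengths. The embedding distribution may be uniform, as they assume, or any other distribution without atoms. For $K\ge2$, we show that the expected embedding distance of the served responses, averaged over $T$ slots, is $\mathcal O\big(K/T+\sqrt[d]{(\log K)/K}\big)$, whatever the control parameter and the cost estimation error. This implies their bound. The proof also accounts for the selection bias of the cached items, which the original argument overlooks.

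**Index Terms**—Large language models, nearest neighbors, packing, resource control, similarity caching

## 1 Introduction

Running an LLM on every request is expensive for an edge server. A similarity cache reduces this expense, at the price of sometimes returning the answer to a slightly different question. The algorithm of Wang, Perazzone, Liu, and Chan [1] queries the LLM when the distance from the request to the cache exceeds a threshold, which rises as the resource budget is overspent.

The main result of [1], its Theorem 3, assumes bounded costs, i.i.d. uniform embeddings in a cube, and a sufficiently large cache that never evicts. It bounds the expected distance between a request and the input whose response is served by

$$
y^*+\mathcal O\left(\frac1V+\sqrt{h^*}+\frac V{\sqrt T}+\frac{VK}T+\sqrt[d]{\frac{\log K}K}\right). \tag{1}
$$

Here $y^*$ is the value of the best stationary policy, $V$ is the control parameter, and $h^*$ is the least mean squared error of the cost predictor. The proof occupies three appendices, which leads us to ask:

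*How much of this analysis does the guarantee actually require?*

The last term of (1) is already at least of the order of $y^*$. It is therefore enough to show that a fresh request is close to the cache, without comparing the algorithm to another policy. The *remaining challenge* is that the cached points are not independent samples, since a point is stored only if it is far from the earlier ones. We show that this bias works in the algorithm's favor. A stored request is at least as likely as a fresh one to be far from the cache, and a cube has room for only a limited number of points that are far apart.

Our contributions, for the non-evicting cache and under Assumptions 1 and 2 below, are the following.

1) We prove (1) from two elementary lemmas. One counts LLM queries, and the other counts well-separated stored points. The only outside result used is Jensen's inequality.
2) We obtain an explicit bound that does not involve $V$ or $h^*$ and holds for every atomless embedding distribution on the cube.
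3) We avoid a step of [1, Appendix C] that is not valid as written, namely the treatment of the cached points as independent and uniform. The algorithm is left unchanged.

Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 contains the proof, and Section 6 concludes.

## 2 Related Work

The model, the algorithm, and the bound (1) come from [1], which builds on Lyapunov optimization [3] and similarity caching [4], [5]. Our Lemma 1 sharpens an observation in [1, Lemma 1], that an empty queue forces a query. The idea of bounding the distance to the cache in absolute terms is also present in [1, Appendix C], where it handles one term of the drift analysis.

The arXiv version [2] of that paper recognizes the selection bias and deals with it by changing the algorithm. It reserves half of the cache for inputs sampled at prescheduled slots, allows any eviction policy in the other half, and uses an offline benchmark. We make no claim about that modified algorithm. Our subject is Theorem 3 of [1], for which we know of no earlier proof other than the one given there.

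The geometric step of our proof is classical. Steele [6] and Kulkarni and Posner [7] bound the accumulated distances from each point of an arbitrary sequence to its nearest predecessor, and the packing count in Lemma 2 is the standard device for such bounds. Separation of the points admitted by a distance threshold also appears in recent work on semantic caches [8], [9]. Sampling that favors points far from the current sample has been studied for nearest-neighbor classification [10]. Our probabilistic step is the simplest case of Chebyshev's association inequality [11], which we verify directly.

In summary, the tools are known. What we add is their combination for a threshold that depends on the whole history, which makes the drift and estimation analyses unnecessary.

## 3 System Model

In slot $t=1,2,\ldots$, a request arrives with length $\ell_t$, resource cost $g_t$, and embedding $\mathbf p_t$. The embedding lies in a cube $\mathcal X\subset\mathbb R^d$ of side $2R$ and Euclidean diameter $L:=2R\sqrt d$. The cache $\mathcal C_t$ holds at most $K$ embeddings, together with their responses. Define

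$$
f(\mathbf p,\mathcal C):=\min_{\mathbf c\in\mathcal C}\|\mathbf p-\mathbf c\|,\qquad f_t:=f(\mathbf p_t,\mathcal C_t),
$$

with the conventions $f(\mathbf p,\emptyset)=\infty$ and $0\cdot\infty=0$.

The server either *queries* the LLM ($\mathbb 1_t=1$) and pays $g_t$, or serves a cache *hit* ($\mathbb 1_t=0$). Its loss is $y_t:=(1-\mathbb 1_t)f_t$. For a budget $\overline g$, the problem is

$$
\textbf{P1:}\qquad \min\ \frac1T\sum_{t=1}^T\mathbb E[y_t]\qquad\text{s.t.}\qquad\frac1T\sum_{t=1}^T\mathbb E[\mathbb 1_tg_t]\le\overline g .
$$

A stationary policy uses a fixed cache of at most $K$ points and applies a fixed, possibly randomized, rule to the current request. The optimal value of **P1** over these policies is $y^*$. The proof of (1) uses nothing about $y^*$ and $h^*$ except that they are nonnegative.

## 4 Algorithm for Online Decisions

The cost $g_t$ is revealed only after a query, so decisions use an estimate $\hat g_t$. In [1], this is an affine function of $\ell_t$ whose coefficients are trained by projected gradient descent. We allow any estimate that is determined by $\ell_t$ and the earlier requests. In particular, all learning rate sequences are covered.

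**Algorithm 1** (from [1], with the caching policy of its Theorem 3). Fix $V>0$, and start with $\mathcal C_1=\emptyset$ and $Q_1=0$. In each slot $t$:

1) Query the LLM if and only if $f_t>\theta_t$, where $\theta_t:=Q_t\hat g_t/V$.
2) If the LLM is queried and $|\mathcal C_t|<K$, *store* $\mathbf p_t$, that is, set $\mathcal C_{t+1}=\mathcal C_t\cup\{\mathbf p_t\}$. Otherwise set $\mathcal C_{t+1}=\mathcal C_t$.
3) Update the virtual queue by

$$
Q_{t+1}=\max\{0,\ Q_t+\mathbb 1_tg_t-\overline g\}. \tag{2}
$$

The first slot is always a query. Hence $f_t\le L$ for $t\ge2$, and $y_t\le L$ for all $t$.

## 5 Performance Analysis

All statements in this section concern Algorithm 1. We keep the cost bounds of [1].

**Assumption 1.** There are constants $0<G_0\le G_1<\infty$ such that $g_t$, $\hat g_t$, and $\overline g$ lie in $[G_0,G_1]$.

### 5.1 Bounded Constraint Violation

For completeness, we recall the budget guarantee and its proof from [1]. It is not used in Section 5.2.

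**Theorem 1.** *Under Assumption 1,*

$$
\frac1T\sum_{t=1}^T\mathbb 1_tg_t\le\overline g+\frac{VL/G_0+G_1}T .
$$

*Proof.* The queue grows only in a query slot, and then by at most $G_1$. In such a slot $Q_t\le VL/G_0$, because either $t=1$ or $\theta_t<f_t\le L$. Thus $Q_{T+1}\le VL/G_0+G_1$. Summing (2) gives $\sum_{t\le T}(\mathbb 1_tg_t-\overline g)\le Q_{T+1}$. □

### 5.2 Bounded Optimality Gap

The next assumption is that of [1], with the uniform distribution replaced by a general one.

**Assumption 2.** The triples $(\mathbf p_t,\ell_t,g_t)$ are i.i.d. The embedding $\mathbf p_t$ is independent of $(\ell_t,g_t)$, and its distribution $\mu$ on $\mathcal X$ has no atoms.

Let $\kappa:=\lceil G_1/\overline g\,\rceil$, so that $1\le\kappa\le\lceil G_1/G_0\rceil$. We first show that the cache fills quickly.

**Lemma 1.** *Under Assumptions 1 and 2, almost surely $|\mathcal C_t|=K$ for all $t>\kappa K$.*

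*Proof.* Almost surely the embeddings are distinct, so $f_t>0$ and a hit requires $Q_t>0$. By (2), the nonnegative integer $\lceil Q_t/\overline g\,\rceil$ therefore falls by one at each hit, and it rises by at most $\kappa-1$ at each query. It starts at zero, so the number $N$ of queries in the first $\kappa K$ slots satisfies $\kappa K-N\le(\kappa-1)N$. Hence $N\ge K$. □

We next show that a full cache is close to most requests.

**Lemma 2.** *Under Assumptions 1 and 2, for all $t>\kappa K$ and $r>0$,*

$$
\Pr(f_t>r)\le\frac1K\left(\frac{2L}r\right)^d. \tag{3}
$$

*Proof.* Since $f_t\le L$, we may assume $r<L$. Let $A_s$ be the event that $\mathbf p_s$ is stored in slot $s$, and let $B_s:=\{f_s>r\}$. Let $\mathcal H_s$ be the $\sigma$-field generated by $\ell_s$ and the requests before slot $s$. It determines $\mathcal C_s$ and $\theta_s$, and it is independent of $\mathbf p_s$. Thus

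$$
u_s:=\Pr(B_s\mid\mathcal H_s)=\mu\{\mathbf p:f(\mathbf p,\mathcal C_s)>r\},
$$

which is nonincreasing in $s$ because the cache only grows.

Given $\mathcal H_s$, the event $A_s$ is either empty or equal to $\{f_s>\theta_s\}$. So one of $A_s$ and $B_s$ contains the other, and

$$
\Pr(A_s\cap B_s\mid\mathcal H_s)=\min\{\Pr(A_s\mid\mathcal H_s),\,u_s\}\ge\Pr(A_s\mid\mathcal H_s)\,u_s .
$$

Take expectations and sum over $s<t$. Since $u_s\ge u_t$, and exactly $K$ of these events $A_s$ occur by Lemma 1,

$$
\sum_{s<t}\Pr(A_s\cap B_s)\ \ge\ \sum_{s<t}\mathbb E[\mathbb 1_{A_s}u_s]\ \ge\ K\,\mathbb E[u_t]\ =\ K\Pr(f_t>r). \tag{4}
$$

The left side of (4) is the expected number of points stored before slot $t$ at distance more than $r$ from the cache. Any two of these points are more than $r$ apart, because the earlier one is in the cache when the later one arrives. Now divide $\mathcal X$ into $\lceil L/r\rceil^d\le(2L/r)^d$ equal subcubes, each of diameter at most $r$. Each subcube contains at most one of these points, which gives (3). □

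Integrating this tail bound controls the loss.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $V>0$ and $K\ge1$, and put $\varepsilon_K:=2L\sqrt[d]{(1+\ln K)/K}$. Then $\mathbb E[y_t]\le\varepsilon_K$ for every $t>\kappa K$. For every $T\ge1$,*

$$
\max\left\{\frac1T\sum_{t=1}^T\mathbb E[y_t],\ \mathbb E[y_T]\right\}\le\frac{\kappa KL}T+\varepsilon_K. \tag{5}
$$

*Proof.* For $t>\kappa K$, Jensen's inequality and (3) give

$$
\left(\frac{\mathbb E[f_t]}{2L}\right)^d\le\mathbb E\left[\left(\frac{f_t}{2L}\right)^d\right]\le\int_0^1\min\left\{1,\frac1{Kz}\right\}dz=\frac{1+\ln K}K .
$$

Hence $\mathbb E[y_t]\le\mathbb E[f_t]\le\varepsilon_K$. Each of the first $\kappa K$ slots has loss at most $L$, which proves (5) for the average. If $T\le\kappa K$, then $y_T\le L\le\kappa KL/T$, so (5) also holds for the last slot. □

The main theorem of [1] follows at once.

**Theorem 3.** *Under Assumptions 1 and 2, for all $V>0$, $K\ge2$, and $T\ge1$, the left side of (5) is at most*

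$$
y^*+\frac LV+\kappa L\,\frac{VK}T+6L\sqrt[d]{\frac{\ln K}K}.
$$

*In particular, it is bounded by (1), with a constant that depends only on $L$ and $G_1/G_0$.*

*Proof.* Recall that $y^*\ge0$. If $V<1$, every loss is at most $L\le L/V$. If $V\ge1$, apply (5) with $K/T\le VK/T$ and $1+\ln K\le3\ln K$. □

*Remark.* The display in [1, Theorem 3] is printed without a time average, while its proof bounds the average. Theorems 2 and 3 cover the average, the last slot, and each individual slot after $\kappa K$.

### 5.3 Further Discussion

*Choice of parameters.* Keep $V$ fixed and take $K=\lceil\sqrt T\,\rceil$. By Theorems 1 and 2, the constraint violation is $\mathcal O(1/T)$ and the objective tends to zero, however poor the cost estimate is within the bounds of Assumption 1. The limiting error $\mathcal O(\sqrt{h^*})$ in [1, Section 5.3] does not arise.

*The order in $K$.* For $d\ge2$, the logarithm can be removed. Integrating (3) directly gives, for $t>\kappa K$,

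$$
\mathbb E[f_t]\le2L\int_0^\infty\min\left\{1,\frac1{Kx^d}\right\}dx=\frac{2d}{d-1}\,L\,K^{-1/d}.
$$

When $\mu$ is uniform and $\overline g<\mathbb E[g_t]$, the benchmark $y^*$ also has order $K^{-1/d}$ (Appendix B). In that case, the long-run loss is within a factor of $y^*$ that does not depend on $K$ or $V$.

*Scope.* Like (1), our bounds do not show that the ratio of the loss to $y^*$ tends to one, and they are informative only when $K$ is large relative to $2^d$. Lemma 2 uses the absence of evictions, so it does not apply to least recently used or least frequently used replacement.

## 6 Conclusion

For bounded costs, i.i.d. inputs, and a non-evicting cache, the optimality gap in [1] follows from two counts. The queue forces $K$ queries within $\kappa K$ slots, and only boundedly many stored points can be mutually far apart. A comparison of two nested events turns these counts into a bound for a fresh request. It would be useful to find a similar argument for caches that evict.

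## References

[1] S. Wang, J. B. Perazzone, C. Liu, and K. Chan, "Resource-constrained LLM inference in edge computing systems with provable guarantees," manuscript. This is the version without scheduled sampling slots, and all numbered references to [1] are to it.

[2] S. Wang, J. B. Perazzone, C. Liu, and K. Chan, "Resource-constrained LLM inference in edge computing systems with provable guarantees," arXiv:2612.23325, Dec. 2026.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] F. Chierichetti, R. Kumar, and S. Vassilvitskii, "Similarity caching," in *Proc. ACM Symposium on Principles of Database Systems*, 2009, pp. 127–136.

[5] G. Neglia, M. Garetto, and E. Leonardi, "Similarity caching: Theory and algorithms," *IEEE/ACM Transactions on Networking*, vol. 30, no. 2, pp. 475–486, 2021.

[6] J. M. Steele, "Cost of sequential connection for points in space," *Operations Research Letters*, vol. 8, no. 3, pp. 137–142, 1989.

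[7] S. R. Kulkarni and S. E. Posner, "Rates of convergence of nearest neighbor estimation under arbitrary sampling," *IEEE Transactions on Information Theory*, vol. 41, no. 4, pp. 1028–1039, 1995.

[8] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong, "Continuous semantic caching for low-cost LLM serving," arXiv:2604.20021, 2026.

[9] Y. Kulkarni, S. Harkare, and A. Y. Suresh Babu, "Which eviction policy should an LLM cache use? A systematic study across workloads, capacities, and encoders," arXiv:2608.20280, 2026.

[10] S. N. Joseph, S. O. Abu Bakr, and G. Lugo, "Convergence of nearest neighbor pattern classification with selective sampling," arXiv:1309.1761, 2013.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013, ch. 2.

## Appendix A: The Cached Points Are Biased

The two appendices support side remarks and are not needed for Theorems 1–3.

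Let $\mu$ be uniform, $K\ge2$, and $g_t=\hat g_t=2\overline g$ for all $t$. The first slot stores $\mathbf p_1$ and leaves $Q_2=\overline g$, so $\theta_2=2\overline g^{\,2}/V$. Let $S$ be the closed ball of radius $\theta_2$ about $\mathbf p_1$, and choose $V$ large enough that $0<\mu(S)<1$.

If $\mathbf p_2\notin S$, then $\mathbf p_2$ is stored. If $\mathbf p_2\in S$, then slot 2 is a hit, $Q_3=0$, and $\mathbf p_3$ is stored almost surely. Given $\mathbf p_1$, the second stored point therefore lies in $S$ with probability $\mu(S)^2$, whereas an independent uniform point would do so with probability $\mu(S)$. □

## Appendix B: The Order of the Benchmark

Divide $\mathcal X$ into $\lfloor K^{1/d}\rfloor^d$ equal subcubes, cache their centers, and never query. This stationary policy is feasible, so

$$
y^*\le\frac{L}{2\lfloor K^{1/d}\rfloor}\le LK^{-1/d}.
$$

For the lower bound, let $\mu$ be uniform and suppose that $\beta:=(\mathbb E[g_t]-\overline g)/G_1>0$. A feasible stationary policy satisfies $\mathbb E[(1-\mathbb 1_t)g_t]\ge\beta G_1$, so it serves a hit with probability at least $\beta$. A request is within distance $r$ of its cache with probability at most $K(r/R)^d$, which equals $\beta/2$ for $r=R\sqrt[d]{\beta/(2K)}$. For this $r$, the loss exceeds $r$ with probability at least $\beta/2$. Hence

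$$
y^*\ge\frac{\beta R}2\sqrt[d]{\frac\beta{2K}}.\qquad\square
$$
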